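# A short proof of the interpolation theorem for generalized random matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertuola, Bohigas and Pato derived from the Tsallis entropy a family of real symmetric matrix ensembles that joins the bounded trace ensemble, the Gaussian orthogonal ensemble (GOE) and a Lévy regime. We give a short probabilistic proof of their result. For $q>1$, one monotone limit yields both the Lévy exponent and the power law of the gap probability. Stability holds for limits of normalized sums, since a single matrix element is stable only in the Cauchy case. For $q<1$, removing an independent Gaussian shift shows that large matrices have GOE fluctuations at every energy inside the spectrum.

&nbsp;

The Gaussian ensembles are the reference models of random matrix theory [1], and Balian [2] characterized them as the distributions of largest Shannon entropy with a given mean square norm. Bertuola, Bohigas and Pato [3], and independently Toscano, Vallejos and Tsallis [4], repeated this construction with the nonextensive entropy of index $q$. According to Ref. [3], the resulting family runs from the bounded trace ensemble at $q=-\infty$, through the GOE at $q=1$, to Lévy matrices near a cutoff $q_{\max}$. Below $q=1$ large matrices behave like Gaussian ones. Above it the spectral measures are gamma averages of those of the GOE.

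In this letter we prove these statements from one change of variables, one monotone limit and one deconvolution. No Lagrange multipliers, eigenvalue Jacobians, Bessel functions or Stirling estimates are needed. The only results taken from random matrix theory concern the GOE itself, and they are stated below.

The simplest earlier treatment we know is that of Bohigas, de Carvalho and Pato [5]. They obtain the ensembles with $q>1$ by dividing a Gaussian matrix by the square root of a gamma variable. This gives the gamma averages at once, and we keep that step. It does not cover $q<1$, and it leaves the stable limit to the Bessel expansion of Ref. [3]. For $q<1$, GOE fluctuations are supported in Refs. [3,4] by simulations and approximations. Rigorous results on restricted trace ensembles are much longer. Liu and Zhou [6] use Stirling estimates, and in the orthogonal case they reach the center and the edge of the spectrum. Götze and Gordin [7] obtain pointwise limits of correlation functions throughout the bulk for the unitary fixed trace ensemble, using Hermite asymptotics in the complex plane.

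Several of our tools are known. Both forms of the representation (5) below are standard for Student laws [8], and Refs. [6,7] start from a similar radial decomposition. The entropy bound is the usual generalized Gibbs inequality [9]. The limit (9) is an elementary case of Breiman's lemma [10], and general domains of attraction of invariant ensembles are studied in Ref. [11]. Our simplification lies in two steps. We read the characteristic function as a probability of the same form as the gap probability, so that one limit serves for both. We also replace the estimates for $q<1$ by the translation invariance of the GOE limit.

Real symmetric $N\times N$ matrices form a Euclidean space of dimension $f=N(N+1)/2$, with norm $|H|^2=\operatorname{tr}H^2$. By matrix elements we mean the orthonormal coordinates $H_{ii}$ and $\sqrt2H_{ij}$, $i<j$, and $dH$ is the corresponding volume element. Given $\mu>0$, the entropy and the constraint on a probability density $P$ are

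$$
S_q=\frac{1-\int P^q\,dH}{q-1},\qquad \int P^q\,|H|^2\,dH=\mu\int P^q\,dH<\infty. \tag{1}
$$

For $q<q_{\max}=1+2/f$, $q\ne1$, put

$$
\lambda=\frac1{q-1}-\frac f2,\qquad \alpha=\frac f{2\mu},\qquad w=1+\frac\alpha\lambda|H|^2,\qquad P_q=Z^{-1}w_+^{1/(1-q)}. \tag{2}
$$

Powers with the subscript $+$ are zero where their base is not positive. Thus $\lambda>0$ for $q>1$, and $\lambda<-f/2$ for $q<1$. The bounded trace ensemble $P_{-\infty}$ is the uniform law on $|H|^2<\mu$, with $\lambda=-f/2$. The GOE with parameter $\alpha$ has density proportional to $e^{-\alpha|H|^2}$. The theorem to be proved has four parts.

*(a) The density $P_q$ satisfies the constraint. For $q>0$ it is the unique maximizer of $S_q$, and for $q=0$ it is a maximizer. For $q<0$ it is the unique minimizer among densities positive exactly on the ball $w>0$. For $q\le0$ the integrals in (1) run over the set $P>0$.*

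*(b) At fixed $N$ and $\alpha$, $P_q$ tends to $P_{-\infty}$ as $q\to-\infty$ and to the GOE as $q\to1$. Let $N\to\infty$, with $q\in[-\infty,1)$ depending on $N$ in any way. Then any fixed number of elements of $\sqrt\alpha H$ become independent Gaussians, the semicircle law holds, and the unfolded spectrum at each interior point of the semicircle has the GOE limit.*

*(c) Fix $\lambda>0$, let $\sigma=2\min(\lambda,1)$, and for a symmetric matrix $K$ put $t=\lambda|K|^2/4\alpha$. The characteristic function $\langle e^{i\operatorname{tr}KH}\rangle$ is a function $\phi(t)$ that does not depend on $N$. As $t\to0$,*

$$
-\log\phi(t)\sim\Lambda t^{\sigma/2},\qquad
\Lambda=\begin{cases}\Gamma(1-\lambda)/\Gamma(1+\lambda),&\lambda<1,\\[2pt] 1/(\lambda-1),&\lambda>1.\end{cases} \tag{3}
$$

*The sum of $n$ independent copies of $H$, divided by $n^{1/\sigma}$, converges as $n\to\infty$ to the orthogonally invariant stable ensemble with characteristic function $\exp(-\Lambda t^{\sigma/2})$. For $\lambda=1$ this convergence holds with $\Lambda=1$ and divisor $\sqrt{n\log n}$.*

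*(d) For $\lambda>0$ and every $N$, the joint eigenvalue density is*

$$
P(E_1,\dots,E_N)=\frac{(2\alpha/\lambda)^{N/2}}{\Gamma(\lambda)}\int_0^\infty d\xi\,e^{-\xi}\xi^{\lambda+\frac N2-1}P_{GOE}\big(\sqrt\xi x_1,\dots,\sqrt\xi x_N;\tfrac12\big), \tag{4}
$$

*where $x_k=\sqrt{2\alpha/\lambda}\,E_k$ and $P_{GOE}(\,\cdot\,;\frac12)$ is the GOE eigenvalue density with parameter $\frac12$. As $N\to\infty$ at fixed $\lambda$, the mean level density and the gap probability have the limits (11) and (13) below.*

We first construct the whole family. Let $G$ have the GOE density $\pi^{-f/2}e^{-|G|^2}$. Let $\xi$ be an independent gamma variable of shape $a$, that is, with density $e^{-\xi}\xi^{a-1}/\Gamma(a)$. Choose $\epsilon=0$, $a=\lambda$ if $q>1$, and $\epsilon=1$, $a=1-\lambda-f/2$ if $-\infty\le q<1$. Define

$$
T=\xi+\epsilon|G|^2,\qquad H=\sqrt{\frac{|\lambda|}{\alpha T}}\;G. \tag{5}
$$

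The substitution $G=\sqrt T X$, $\xi=T(1-\epsilon|X|^2)$ has Jacobian $T^{f/2}$, so the pair $(X,T)$ has density

$$
\frac{(1-\epsilon|X|^2)_+^{a-1}}{\pi^{f/2}\,\Gamma(a)}\;T^{a+f/2-1}\,e^{-T[1+(1-\epsilon)|X|^2]}. \tag{6}
$$

Integrating over $T$ shows, for both values of $\epsilon$, that $H$ has density $P_q$, with

$$
Z=\Big(\frac{\pi|\lambda|}{\alpha}\Big)^{f/2}\frac{\Gamma(a)}{\Gamma(a+f/2)}.
$$

In both cases $T$ is a gamma variable of shape $|\lambda|+\epsilon$. For $q>1$ it is independent of $G$. For $q<1$ it is independent of $H$, because (6) factorizes.

The marginals need no further integration. Any $k$ elements of $H$ are again of the form (5), with $f$ replaced by $k$; for $q<1$ one absorbs the other $f-k$ squares into $\xi$. In particular, one element $h$ has density proportional to $(1+\alpha h^2/\lambda)_+^{-\lambda-1/2}$.

To prove (a), write $r=|H|$. By (2),

$$
\frac d{dr}\Big[r^fw^{1/(1-q)}\Big]=2\alpha\,(\mu-r^2)\,r^{f-1}w^{q/(1-q)}.
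$$

The bracket vanishes at both ends of the range of $r$; for $q>1$ it decays as $r^{-2\lambda}$. Both terms on the right are integrable, so $P_q$ satisfies the constraint.

Now let $P$ be any density that satisfies it, and put $c=1+\alpha\mu/\lambda=1/[(q-1)\lambda]>0$. Since $w=(ZP_q)^{1-q}$ wherever $w>0$,

$$
c\int P^q\,dH=\int P^qw\,dH\le Z^{1-q}\int_{w>0}\Big(\frac P{P_q}\Big)^qP_q\,dH, \tag{7}
$$

with equality if $P$ vanishes outside $w>0$. By Jensen's inequality the last integral is at most $1$ for $0\le q<1$. For $q>1$, and for the densities admitted when $q<0$, (7) is an equality and the integral is at least $1$. The value $1$ is attained at $P=P_q$, and only there if $q\ne0$. Taking into account the sign of $q-1$ in (1), we obtain (a).

We turn to (b). As $q\to-\infty$ we have $a\to1$ and $\lambda\to-f/2$, so $P_q\to P_{-\infty}$. For the other limits write (5) as

$$
G=\tau\sqrt\alpha\,H,\qquad \tau=\sqrt{T/|\lambda|}.
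$$

The mean and variance of $T$ both equal $|\lambda|+\epsilon$, so $\tau\to1$ in probability whenever $|\lambda|\to\infty$. This happens as $q\to1$, which gives the GOE. It also happens as $N\to\infty$ with $q<1$, because then $|\lambda|>N^2/4$. The elements and eigenvalues of $\sqrt\alpha H$ are those of $G$ divided by $\tau$. They therefore inherit the Gaussian law and Wigner's theorem [1], which says that the empirical eigenvalue distribution of $G/\sqrt N$ tends in probability to the density $\frac2\pi\sqrt{1-x^2}$.

For the fluctuations take $\alpha=1$, fix $|x|<1$, and put $E=x\sqrt N$ and $d=\frac2\pi\sqrt{N-E^2}$. Let $\Pi_H$ be the set of unfolded levels $d\,(E_k-E)$ of $H$, and define $\Pi_G$ likewise. For the GOE it is known that $\Pi_G$ converges in law, in the vague topology, to a translation invariant point process $\Sigma$ of unit density that does not depend on $x$ (Ref. [12], Theorem 1 and Remark 10). We must show that $\Pi_H$ has the same limit. From $G=\tau H$,

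$$
\Pi_G=\tau\,\Pi_H+z,\qquad z=d\,E\,(\tau-1), \tag{8}
$$

where $(\tau,z)$ is independent of $\Pi_H$. The shift $z$ need not be small, but it can be removed.

By the central limit theorem for gamma variables, $2\sqrt{|\lambda|}(\tau-1)$ is asymptotically standard normal. Also $d\,|E|/\sqrt{|\lambda|}$ is bounded. Hence $z$ is tight, and so is $\Pi_H=(\Pi_G-z)/\tau$, since shifts and dilations act continuously. Every subsequence therefore has a further one along which $\Pi_H$ tends to a process $\Pi$, and $z$ to an independent centered Gaussian $\zeta$ of variance $v\ge0$. By (8), $\Pi+\zeta$ has the law of $\Sigma$.

For a bounded continuous function $\Phi$ of the point configuration, set

$$
u(y)=\langle\Phi(\Pi+y)\rangle-\langle\Phi(\Sigma)\rangle .
$$

This function is bounded and continuous. The translation invariance of $\Sigma$ gives $\langle u(y+\zeta)\rangle=0$ for all $y$. If $v=0$, this says $u=0$. If $v>0$, it says that the two-sided Laplace transform of $u(y)e^{-y^2/2v}$ vanishes, and again $u=0$; this is the classical completeness of Gaussian translates. In particular $u(0)=0$, so $\Pi$ has the law of $\Sigma$. This proves (b), including the case of the bounded trace ensemble.

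From here on $q>1$, so that $T=\xi$ has shape $\lambda$. For any variable $Y\ge0$ independent of $\xi$, the substitution $\xi=ty$ and monotone convergence give

$$
t^{-\lambda}\Pr(\xi\le tY)=\frac1{\Gamma(\lambda)}\Big\langle\int_0^Y y^{\lambda-1}e^{-ty}\,dy\Big\rangle\;\longrightarrow\;\frac{\langle Y^\lambda\rangle}{\Gamma(1+\lambda)}\qquad(t\downarrow0). \tag{9}
$$

Let $\eta$ be an independent gamma variable of shape $1$, so that $\Pr(\eta>y)=e^{-y}$. Averaging first over $G$ in (5), we find

$$
\phi(t)=\langle e^{-t/\xi}\rangle=\Pr(\xi\eta>t), \tag{10}
$$

in which $N$ does not appear.

For $\lambda<1$, apply (9) with $Y=1/\eta$. Since $\langle\eta^{-\lambda}\rangle=\Gamma(1-\lambda)$, it gives $1-\phi\sim\Lambda t^\lambda$. For $\lambda>1$, exchange the roles of $\xi$ and $\eta$ to get $1-\phi\sim t\langle\xi^{-1}\rangle=t/(\lambda-1)$. This proves (3). (Equation (17) of Ref. [3] has an extra factor $1/4$; its Eq. (19) agrees with our value.)

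For $\lambda=1$ we have $1-\phi=\int_0^\infty(1-e^{-t/\xi})e^{-\xi}d\xi$. The ranges $\xi<t$ and $\xi>1$ contribute at most $t$ each. Between them the integrand is $t/\xi+O(t+t^2/\xi^2)$. Hence $1-\phi=t\log(1/t)+O(t)$.

The normalized sum in (c) has characteristic function $\phi(t/n^{2/\sigma})^n$, or $\phi(t/(n\log n))^n$ if $\lambda=1$. These tend to $\exp(-\Lambda t^{\sigma/2})$, and Lévy's continuity theorem gives convergence in law. The limit depends only on $|K|$, so it is orthogonally invariant. Its logarithm is homogeneous of degree $\sigma$ in $K$, so it is stable. This proves (c). The Lévy regime $\sigma<2$ is the interval $1+2/(f+2)<q<q_{\max}$.

Reference [3] reaches $t\to0$ by letting $\alpha$ grow with $N$, and its choice $\alpha\propto N^{2/\sigma}$ corresponds to our normalization with $n=N$. It describes (3) by saying that an element becomes Gaussian or Lévy distributed. This has to be understood as in (c), because the literal statement is false unless $\lambda=\frac12$. Indeed, the law of $\sqrt\alpha\,h$ does not change with $N$, and it is stable only if $\phi=e^{-Ct^p}$. By (10), $\phi(t)$ lies between the product and the sum of $\Pr(\xi>\sqrt t)$ and $\Pr(\eta>\sqrt t)$. Large $t$ thus forces $p=\frac12$, and small $t$ then forces $\lambda=\frac12$, the Cauchy case.

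It remains to prove (d). Given $\xi$, the numbers $\sqrt\xi x_k$ are the eigenvalues of $\sqrt2G$, a GOE matrix with parameter $\frac12$. Rescaling these $N$ variables and averaging over $\xi$ gives (4), as in Ref. [5].

For the level density put $E_c=\sqrt{N\lambda/\alpha}$, so that $H/E_c=G/\sqrt{N\xi}$. By Wigner's theorem, a randomly chosen eigenvalue of $H/E_c$ tends in law to $W/\sqrt\xi$, where $W$ is semicircular on $[-1,1]$ and independent of $\xi$. The density of this ratio is

$$
\begin{aligned}
\varrho(x)&=\frac2{\pi\Gamma(\lambda)}\int_0^{1/x^2}d\xi\,e^{-\xi}\xi^{\lambda-\frac12}\sqrt{1-\xi x^2}\\
&=\frac{\Gamma(\lambda+\frac12)}{\sqrt\pi\,\Gamma(\lambda)\Gamma(\lambda+2)}\;\frac{M(\lambda+\frac12,\lambda+2,-1/x^2)}{|x|^{2\lambda+1}}.
\end{aligned} \tag{11}
$$

The second form is Euler's integral for the confluent hypergeometric function $M$, in the variable $\xi x^2$. It displays the tail $|x|^{-2\lambda-1}$. The level density of Ref. [3] is $\rho(E)=(N/E_c)\,\varrho(E/E_c)$, which is thus valid as a weak limit for large $N$.

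For the gap probability let $m$ be the smallest modulus of an eigenvalue of $G$. The interval $(-\theta,\theta)$ contains no eigenvalue of $H$ with probability

$$
\Pr\Big(\xi\le\frac{\lambda m^2}{\alpha\theta^2}\Big)\sim\frac{\langle m^{2\lambda}\rangle}{\Gamma(1+\lambda)}\Big(\frac\lambda{\alpha\theta^2}\Big)^{\lambda}\qquad(\theta\to\infty). \tag{12}
$$

The left side is exact, and the asymptotic form is (9) with $Y=m^2$. The moment is finite because $m\le|G|$. So the power law already holds at each finite $N$.

To unfold, fix $s=2\int_0^\theta\rho\,dE>0$ and let $N\to\infty$. Then $\theta/E_c\to0$, and hence $2\theta\rho(0)\to s$. Here $\rho(0)=\frac2\pi\gamma\sqrt{N\alpha/\lambda}$, with $\gamma=\Gamma(\lambda+\frac12)/\Gamma(\lambda)$. The convergence of $\Pi_G$ at $x=0$ shows that $\frac4\pi\sqrt N\,m$ tends in law to the length $L$ of the largest centered interval free of points of $\Sigma$. The function $\mathcal E_{GOE}(y)=\Pr(L\ge y)$ is the GOE gap probability. It decays as $\exp[-(\pi^2/16+o(1))y^2]$ (Ref. [12], Theorem 5), so $L$ has all moments. Since $\xi$ has a density, the left side of (12) converges to

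$$
\mathcal E(s)=\Pr\Big(\xi\le\frac{\gamma^2L^2}{s^2}\Big)=\frac1{\Gamma(\lambda)}\int_0^\infty d\xi\,e^{-\xi}\xi^{\lambda-1}\,\mathcal E_{GOE}\Big(\frac{s\sqrt\xi}\gamma\Big). \tag{13}
$$

This completes (d). A last use of (9) gives

$$
\mathcal E(s)\sim\frac{\gamma^{2\lambda}\langle L^{2\lambda}\rangle}{\Gamma(1+\lambda)}\;s^{-2\lambda}\qquad(s\to\infty). \tag{14}
$$

At $\lambda=1$ this is $\pi\langle L^2\rangle/4s^2$. Wigner's surmise replaces $\mathcal E_{GOE}(y)$ by $1-\operatorname{erf}(y\sqrt\pi/2)$, for which $\langle L^2\rangle=2/\pi$. The law $1/2s^2$ of Ref. [3] is therefore the surmise approximation to (14).

In summary, every member of the family differs from a GOE matrix by one scalar factor. For $q<1$ that factor is independent of the generalized matrix, and in the limit it only shifts the local spectrum, which leaves GOE statistics unchanged. For $q>1$ it is independent of the Gaussian matrix, and its rare large values produce the Lévy exponent, the tail of the level density and the large gaps. The results of Ref. [3] follow with two necessary qualifications: for $q<0$ the entropy extremum is a minimum, and for $q>1$ stability belongs in general to the limit of sums.

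&nbsp;

[1] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[2] R. Balian, Nuovo Cimento B **57**, 183 (1968).

[3] A. C. Bertuola, O. Bohigas and M. P. Pato, Phys. Rev. E **70**, 065102(R) (2004); arXiv:math-ph/0411033.

[4] F. Toscano, R. O. Vallejos and C. Tsallis, Phys. Rev. E **69**, 066131 (2004); arXiv:cond-mat/0402215.

[5] O. Bohigas, J. X. de Carvalho and M. P. Pato, *Disordered ensembles of random matrices*, arXiv:0711.3719.

[6] D.-Z. Liu and D.-S. Zhou, *Some universal properties for restricted trace Gaussian orthogonal, unitary and symplectic ensembles*, arXiv:0905.4932.

[7] F. Götze and M. Gordin, *Limit correlation functions for fixed trace random matrix ensembles*, arXiv:math/0610149.

[8] O. Johnson and C. Vignat, *Some results concerning maximum Rényi entropy distributions*, arXiv:math/0507400; C. Vignat and A. Plastino, *Elliptical invariance of distributions of the power type: the stability and extensivity issues*, arXiv:cond-mat/0602018.

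[9] E. Lutwak, D. Yang and G. Zhang, IEEE Trans. Inf. Theory **51**, 473 (2005); S. Furuichi, arXiv:1001.1383; J.-F. Bercher, arXiv:1109.3311.

[10] L. Breiman, Theory Probab. Appl. **10**, 323 (1965).

[11] M. Kieburg and J. Zhang, *Stable distributions and domains of attraction for unitarily invariant Hermitian random matrix ensembles*, arXiv:2110.14877.

[12] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009); arXiv:0712.2000.
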